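# Minimax Regression Estimation with an Unknown Covariate Error and an Unknown Ordinary Smooth Regression Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonparametric regression with errors in the variables when both error distributions are unknown and there are no replicates, instruments or validation data. The two errors are centered, have bounded variances, and are independent of each other and of the covariate. Nothing else is assumed about the covariate error, which may be normal. The regression error is ordinary smooth of order $\kappa$, and its characteristic function may have zeros. The covariate has a smooth positive density on a bounded interval. The regression function has smoothness $\beta\ge 8\lceil\kappa\rceil+54$ and nondegenerate critical points, and it either attains its minimum at a single interior point or is increasing and nonlinear. We show that a minimum distance estimator, which does not use $\kappa$, has integrated squared risk $O(n^{-2\beta/(2\beta+2\kappa+1)})$ away from finitely many levels of the regression function. This rate is minimax over the class, and for a normal covariate error it cannot be improved even if both error distributions are known. Under the same assumptions, the estimator converges uniformly at a polynomial rate and recovers smooth linear functionals of the latent distribution at the parametric rate.

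**Keywords:** nonparametric regression; errors in variables; unknown error distribution; Laplace transform; strong consistency; minimax rate

**MSC:** 62G08; 62G20

## 1. Introduction

Let $(W_1,Y_1),\dots,(W_n,Y_n)$ be independent copies of a pair satisfying

$$W=X+\delta,\qquad Y=m(X)+\epsilon, \tag{1}$$

where $X$, $\delta$ and $\epsilon$ are mutually independent and $E\delta=E\epsilon=0$. We want to recover $m$ from this sample alone. The distributions of $X$, $\delta$ and $\epsilon$ are all unknown.

Most of the theory takes the distribution of $\delta$ as known. Fan and Truong [1] obtain the squared error rate $n^{-2\beta/(2\beta+2\gamma+1)}$ when its characteristic function has no zeros and decays with order $\gamma$. For normal $\delta$ their rate is only $(\log n)^{-\beta}$; see also Meister [2]. Delaigle and Meister [3] allow periodic zeros under support restrictions. Belomestny and Goldenshluger [4] and Goldenshluger and Kim [5] treat zeros in density deconvolution by inverting a Laplace transform off the imaginary axis. Guo and Bai [6], whose paper is our starting point, bring this method to model (1). They recover the Fan–Truong rate when $\delta$ is a sum of $\gamma$ uniform variables.

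When both error distributions are unknown, the model is still identified in wide generality, as shown by Schennach and Hu [7] and by Gassiat, Le Corff and Lehéricy [8]. The rates proved for unrestricted errors are logarithmic, whether the target is a latent density [8,9] or a latent support such as the graph of $m$ [10]. We know of no published polynomial rate for a finitely smooth $m$ under an unknown, possibly normal, covariate error.

In [6], the independence of $\epsilon$ and $X$ serves only to control the first two conditional moments of $Y$. We show that it can replace every assumption on the characteristic function of $\delta$, including that it is known. Suppose that $\epsilon$ is ordinary smooth of order $\kappa$, that the design is smooth and positive on a bounded interval, and that $m$ satisfies the shape conditions of Definition 1 with $\beta\ge8\lceil\kappa\rceil+54$. Then the minimax rate for the integrated squared error, away from the critical and boundary levels of $m$, is

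$$n^{-2\beta/(2\beta+2\kappa+1)}.$$

This is the Fan–Truong rate with the order of the *regression* error in place of that of the covariate error. Some roughness is needed: if both errors are normal, no polynomial rate is possible.

The reason is that each level set of $m$ is finite, so a few low frequencies of $W$ suffice to locate it. High frequencies are needed only in $Y$. We eliminate the distribution of $\epsilon$ by a cross relation, as in blind channel identification [11] and in [8]. Following [4,6], we move this relation to a vertical line on which the relevant Laplace transform has no zeros. We then test it against polynomials that vanish on the graph of $m$, in the spirit of Prony's method. The main step shows that this gives a contraction when the line is far enough to the right.

Section 2 defines the classes and proves two analytic lemmas, and Section 3 constructs the estimator. Section 4 establishes strong consistency. The upper and lower bounds are in Section 5.

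## 2. Preparation

Write $\langle z\rangle=1+|z|$. Let $\|\cdot\|_\beta$ be the Hölder norm that bounds the derivatives up to the largest integer order $k<\beta$ and the Hölder constant of order $\beta-k$ of the last one. Constants $C,c>0$ depend only on $\beta,\kappa,B$ and on the margin $\tau$ of Section 5, unless we say otherwise.

**Definition 1.** *Let $\beta\ge6$ and $B\ge1$. A parameter $\vartheta$ consists of $m$, the density $f$ of $X$, and the two error distributions. It belongs to $\mathscr P_\beta$ if:*

*(i) $\|m\|_\beta\le B$ and $|m'|+|m''|\ge1/B$ on $[-2,2]$;*

*(ii) $f$ vanishes outside an unknown closed interval $I\subset[-1,1]$, on which $f\ge1/B$ and $\|f\|_{\beta-1}\le B$;*

*(iii) one of the following holds, the same one for the whole class:*

- *(U) some $x^*\in I$, at distance at least $1/B$ from the ends of $I$, satisfies $m(x)-m(x^*)\ge(x-x^*)^2/B$ on $I$;*
- *(M) $m'\ge1/B$ on $I$ and $\max_I|m''|\ge1/B$;*

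*(iv) $E\delta=E\epsilon=0$, $E\delta^2\le B$ and $E\epsilon^2\le B$.*

Put $\alpha=1/2$ in case (U). In case (M), put $\alpha=1$ and let $x^*$ be the left end of $I$. In both cases $m^*:=m(x^*)$, and $m'$ is not constant on $I$. Replacing $Y$ by $-Y$ covers interior maxima and decreasing functions.

**Example 1.** *For large $B$ and a uniform design on $[-1,1]$, the functions $x^2$ and $(x^2-1/4)^2+x/50$ satisfy (i) and (U), while $e^x$ satisfies (i) and (M).*

Let $g(\xi)=Ee^{i\xi\delta}$ and $u(\eta)=Ee^{-i\eta\epsilon}$. By (iv), both have modulus at least $1/2$ on $[-B^{-1/2},B^{-1/2}]$.

**Definition 2.** *For $\kappa>0$, the class $\mathscr P_{\beta,\kappa}$ consists of those $\vartheta\in\mathscr P_\beta$ for which*

$$\mathcal T=\{\eta:|u(\eta)|\ge B^{-1}\langle\eta\rangle^{-\kappa}\}$$

*meets every interval of length $B$ in a set of measure at least $1/B$.*

**Example 2.** *For large $B$, a Laplace regression error satisfies this condition with $\kappa=2$. So does a sum of $\kappa$ independent centered uniform variables, with that value of $\kappa$.*

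Let $\mu$ be the distribution of $(X,m(X))$, and write $\mu(F)=\int F\,d\mu$. Its Fourier–Laplace transform

$$M(\xi,z)=\int_I e^{i\xi x-zm(x)}f(x)\,dx$$

is entire on $\mathbb C^2$. The distribution $P_\vartheta$ of $(W,Y)$ has characteristic function

$$\phi_\vartheta(\xi,\eta):=Ee^{i\xi W-i\eta Y}=g(\xi)u(\eta)M(\xi,i\eta). \tag{2}$$

The first lemma shows that, far to the right, the Laplace transform is governed by $x^*$, uniformly in the imaginary part.

**Lemma 1.** *Let $\vartheta\in\mathscr P_\beta$, $w\in C^2(I)$, $z=\sigma+i\eta$ and $L_w(z)=\int_Ie^{-z(m-m^*)}w\,dx$. There is $c_m\in[c,C]$, independent of $w$, such that*

$$|L_w(z)|\le C\|w\|_{C^2}\langle z\rangle^{-\alpha}\qquad(\sigma\ge0), \tag{3}$$

$$|z^\alpha L_w(z)-c_mw(x^*)|\le C\|w\|_{C^2}\,\sigma^{-1/2}\qquad(\sigma\ge1). \tag{4}$$

**Proof.** Assume $\|w\|_{C^2}\le1$ and $|z|\ge1$. In case (M), the substitution $t=m-m^*$ gives $L_w=\int_0^\ell e^{-zt}h(t)\,dt$, with $\ell\ge c$ and $h(0)=w(x^*)/m'(x^*)$. One integration by parts proves both bounds.

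In case (U), split $w$ by a smooth cutoff around $x^*$. With $t^2=m-m^*$, the near part becomes $\int e^{-zt^2}h(t)\,dt$, where $h(0)=w(x^*)\sqrt{2/m''(x^*)}$. Write $h(t)=h(0)e^{-t^2}+th_1(t)$, so that $\int|h_1'|\le C$. Integration by parts shows that the near part equals

$$h(0)\sqrt{\pi/(z+1)}+O(|z|^{-1}).$$

In the far part $m-m^*\ge c$. The amplitude multiplying $e^{-i\eta(m-m^*)}$ therefore has supremum and total variation at most $C(1+\sigma)e^{-c\sigma}$. Divide $I$ into boundedly many intervals on which $|m'|\ge c$ or $|m''|\ge c$. Integration by parts on the former and van der Corput's lemma ([12], Chapter VIII) on the latter bound the far part by $C(1+\sigma)e^{-c\sigma}\langle\eta\rangle^{-1/2}$. Since $\langle z\rangle\le(1+\sigma)\langle\eta\rangle$, both bounds follow. □

Fix $0<\xi_0\le1$ and put $\zeta(x)=e^{i\xi_0x}$. A *$\zeta$-polynomial* is a function $\sum_{k=0}^Dp_k(y)\zeta(x)^k$. Fix also a smooth function $\theta$ that equals $t^2$ near $0$, is positive for $t\neq0$, and equals $1$ for $|t|\ge1$. The next lemma is an elementary case of smooth division in the sense of Malgrange.

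**Lemma 2.** *Let $r\ge2$ be an integer, $s=4r+5$, $\beta\ge2s+4$ and $\vartheta\in\mathscr P_\beta$. The following hold with $K$ depending only on $B$, and with constants that may also depend on $\xi_0$.*

*(a) There is a $\zeta$-polynomial $P$ of degree at most $K$ such that*

$$P(x,y)=\theta(y-m(x))\,\omega(x,y)\quad\text{on }[-1,1]\times\mathbb R,\qquad \omega(x^*,y)=1.$$

*The coefficients of $P$ and the function $\omega$ have $C^r$ norms at most $C$, and $P=\omega=1$ for $|y|\ge B+2$.*

*(b) If $\|F\|_{C^s(\mathbb R^2)}\le1$, there is a $\zeta$-polynomial $\Phi$ of degree at most $K$ such that*

$$|F-\Phi|\le C(y-m(x))^2\quad\text{on }[-1,1]\times[-B,B].$$

*Its coefficients are supported in $|y|\le B+2$ and have $C^r$ norms at most $C$.*

**Proof.** By (i), the critical points of $m$ are separated by a distance depending only on $B$. This bounds the size of each level set, and hence the degrees below. The functions satisfying (i) form a compact subset of $C^2[-2,2]$. It is thus enough to obtain uniform constants for $m$ near a fixed $m_0$.

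Call a function a *unit* if its modulus is bounded below. We use Whitney's theorem [13]: a $C^{2k+1}$ function on a symmetric interval can be written as $e(t^2)+t\,o(t^2)$, with the $C^k$ norms of $e$ and $o$ controlled by its $C^{2k+1}$ norm. We extend $e$ and $o$ to negative arguments.

Fix a level $y_0$, and let $x_1,\dots,x_L$ be the solutions of $m_0(x)=y_0$ in $[-1,1]$. Take small disjoint intervals $O_l$ around them, then a small interval $J$ around $y_0$, and then $m$ close to $m_0$.

If $m_0'(x_l)\ne0$, put $\pi_l=\zeta(x)-\zeta(m^{-1}(y))$, using the local inverse. Otherwise $m$ has one critical point $c_l$ in $O_l$, and $m(x)=m(c_l)\pm t^2$ in a coordinate $t$ of class $C^{2s+1}$. Write $\zeta(x)=e(t^2)+t\,o(t^2)$, where $o(0)\ne0$, and put

$$\pi_l=(\zeta(x)-e(w))^2-w\,o(w)^2,\qquad w=\pm(y-m(c_l)).$$

In both cases $\pi_l$ has $C^s$ coefficients and vanishes on the graph over $O_l$. Moreover, $\partial_y\pi_l$ is a unit near $(x_l,y_0)$, and $\pi_l$ is a unit for $x\notin O_l$, $y\in J$. Hence

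$$\Pi:=\prod_l\pi_l=(y-m(x))\,U(x,y)$$

for $x\in[-1,1]\cup\bigcup_lO_l$ and $y\in J$, where $U$ is a unit of class $C^{s-1}$.

Let $h$ be a $C^{2k+1}$ function on $\{x\in\bigcup_lO_l:m(x)\in J\}$, with $2k+1\le s$. On $O_l$ we can write

$$h(x)\Big/\prod_{j\ne l}\pi_j(x,m(x))=q_l(x,m(x)),$$

where $q_l$ is a $\zeta$-polynomial of degree at most one with $C^k$ coefficients. This is immediate at a regular point. At a critical point it follows from Whitney's theorem and $t=(\zeta-e(t^2))/o(t^2)$. Thus $\mathcal Ih:=\sum_lq_l\prod_{j\ne l}\pi_j$ equals $h$ on the graph.

Let $\Phi_1=\mathcal Ih_1$, where $h_1$ is the restriction of $F$ to the graph and $k=2r+2$. Let $\Phi_2=\mathcal Ih_2$, where $h_2$ is the restriction of $\partial_y(F-\Phi_1)/U$ and $k=r$. Then $F-\Phi_1-\Pi\Phi_2$ and its $y$-derivative vanish on the graph. Taylor's formula proves (b) for $y$ in a smaller interval around $y_0$. On the same interval, (a) holds with

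$$P=\frac{\theta(y-m^*)}{(y-m^*)^2\,U(x^*,y)^2}\,\Pi(x,y)^2.$$

Finally, glue these local solutions by a partition of unity in $y$, using $P=1$ and $\Phi=0$ on the piece $|y|>B+1$. □

## 3. Minimum Distance Estimator

For a function $G$ on $\mathbb R$, put

$$[G]=\sup_{T\ge1}\Big(\frac1T\int_{-T}^T|G(\eta)|^2d\eta\Big)^{1/2}.$$

This norm satisfies $[G(\cdot+\lambda)]\le\langle\lambda\rangle^{1/2}[G]$. Let $q_1,q_2,\dots$ enumerate the rationals. For two distributions of $(W,Y)$ with characteristic functions $\phi$ and $\phi'$, defined as in (2), let

$$\Delta(P,P')=|E_PW-E_{P'}W|+|E_PY-E_{P'}Y|+\sum_{j\ge1}2^{-j}\big[\phi(q_j,\cdot)-\phi'(q_j,\cdot)\big].$$

Let $P_n$ be the empirical distribution. We choose $\tilde\vartheta_n\in\mathscr P_\beta$ such that

$$\Delta(P_n,P_{\tilde\vartheta_n})\le\inf_{\vartheta\in\mathscr P_\beta}\Delta(P_n,P_\vartheta)+n^{-1/2}, \tag{5}$$

and denote its regression function and latent distribution by $\tilde m_n$ and $\tilde\mu_n$.

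By (3), each $\phi_\vartheta(q_j,\cdot)$ lies in the $[\cdot]$-closure of the compactly supported continuous functions, which is separable. The choice in (5) can therefore be made measurably from a countable dense set. It involves neither $\kappa$ nor a bandwidth.

**Lemma 3.** *For $\vartheta\in\mathscr P_\beta$, we have $E\Delta(P_{\tilde\vartheta_n},P_\vartheta)^2\le C/n$, and $\Delta(P_{\tilde\vartheta_n},P_\vartheta)\to0$ almost surely.*

**Proof.** By (5), it suffices to treat $\Delta(P_n,P_\vartheta)$. Fix $\xi$ and put

$$Z_j(\eta)=e^{i\xi W_j-i\eta Y_j}-\phi_\vartheta(\xi,\eta),\qquad h_T(j,l)=\frac1T\int_{-T}^TZ_j\overline{Z_l}\,d\eta.$$

Then $h_T(j,j)\le8$, and $\sum_{j\ne l}h_T(j,l)$ is a degenerate U-statistic. Centering is an orthogonal projection, so (3) gives

$$E|h_T(1,2)|^2\le\frac1{T^2}\iint_{[-T,T]^2}|\phi_\vartheta(0,\eta-\eta')|^2\,d\eta\,d\eta'\le\frac{C\log(2T)}{T}.$$

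Restricting $T$ to powers of two changes $[\cdot]^2$ by at most a factor of two. Hence, uniformly in $\xi$,

$$E\Big[\frac1n\sum_jZ_j\Big]^2\le\frac Cn\Big(1+\sum_{l\ge0}\sqrt{(l+1)2^{-l}}\Big)\le\frac Cn.$$

Minkowski's inequality and (iv) prove the first claim.

Changing one observation changes the series in $\Delta(P_n,P_\vartheta)$ by at most $3/n$. The bounded differences inequality and the Borel–Cantelli lemma show that this series tends to zero almost surely. The strong law handles the two means. □

We now record how the unknown errors are eliminated. Take two parameters $\vartheta_1,\vartheta_2$, index all their objects accordingly, and write $\Delta=\Delta(P_{\vartheta_1},P_{\vartheta_2})$ and $e=\phi_1-\phi_2$. Define

$$R(\xi,z)=g_2(\xi)M_2(\xi,z)M_1(0,z)-g_1(\xi)M_1(\xi,z)M_2(0,z),$$

$$H(\xi,z)=M_2(\xi,z)M_1(0,z)M_1(\xi,0)-M_1(\xi,z)M_2(0,z)M_2(\xi,0).$$

Direct substitution gives

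$$u_1(\eta)R(\xi,i\eta)=g_2(\xi)M_2(\xi,i\eta)\,e(0,\eta)-M_2(0,i\eta)\,e(\xi,\eta), \tag{6}$$

$$g_2(\xi)H(\xi,z)=R(\xi,z)M_1(\xi,0)-R(\xi,0)M_1(\xi,z)M_2(0,z). \tag{7}$$

## 4. Strong Consistency

Consistency does not require Definition 2. The function $H$ and the use of Hadamard's theorem below come from [8].

**Lemma 4.** *Consider a sequence of pairs in $\mathscr P_\beta$ with $\Delta\to0$. Along a subsequence, $I_1$ and $I_2$ converge to one interval $I$, and $\mu_1$ and $\mu_2$ converge weakly to the latent distribution $\mu$ of a triple $(m,f,I)$ satisfying (i)–(iii). Moreover, for every integer $k<\beta$,*

$$\|m_1-m\|_{C^k[-2,2]}\to0,\qquad\|m_1-m_2\|_{C^k(I_1\cup I_2)}\to0.$$

**Proof.** By the Arzelà–Ascoli theorem, we may assume that both triples $(m_j,f_j,I_j)$ converge. Let $\xi$ be rational with $|\xi|\le B^{-1/2}$. By (6), $R(\xi,i\eta)\to0$ in $L^2$ near $\eta=0$. The functions $R(\xi,\cdot)$ form a normal family, so they tend to zero everywhere. By (7) and analyticity, the two limits satisfy $H\equiv0$. Keeping the same symbols for the limits, we obtain

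$$M_2(\xi,z)=A(\xi)V(z)M_1(\xi,z),\qquad A(\xi)=\frac{M_2(\xi,0)}{M_1(\xi,0)},\quad V(z)=\frac{M_2(0,z)}{M_1(0,z)}.$$

For any triple satisfying (i)–(iii),

$$M(\xi,\cdot)\not\equiv0\ \text{ for every }\xi\in\mathbb C,\qquad M(\cdot,z)\not\equiv0\ \text{ for every }z\in\mathbb C. \tag{8}$$

The first statement follows from (4), and the second from uniqueness of the Fourier transform. Therefore $A$ and $V$ have neither zeros nor poles.

Hadamard's factorization gives $A(\xi)=e^{a\xi}$ and $V(z)=e^{bz}$. The two limits have the same means, so $a=b=0$. They thus have the same latent distribution, and hence the same $I$, $f$ and $m|_I$. The remaining assertions follow from convergence in $C^k$. □

**Theorem 1** (Strong consistency)**.** *For every $\vartheta\in\mathscr P_\beta$,*

$$\lim_{n\to\infty}\ \sup_{x\in I}|\tilde m_n(x)-m(x)|=0\quad\text{almost surely}.$$

**Proof.** By Lemma 3, almost surely Lemma 4 applies to every subsequence of the pairs $(\vartheta,\tilde\vartheta_n)$. □

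**Remark 1.** *The compactness argument behind Theorem 1 gives no rate. Theorem 3(b) shows that no polynomial rate holds over all of $\mathscr P_\beta$ when $B$ is large.*

## 5. Convergence Rate

Throughout this section,

$$r=\lceil\kappa\rceil+5,\qquad s=4r+5,\qquad\beta\ge2s+4=8\lceil\kappa\rceil+54.$$

We take $\vartheta_1\in\mathscr P_{\beta,\kappa}$ and $\vartheta_2\in\mathscr P_\beta$, and measure the distance between their latent distributions by

$$d=d(\mu_1,\mu_2)=\sup\{|\mu_1(F)-\mu_2(F)|:\|F\|_{C^s(\mathbb R^2)}\le1\}.$$

Let $h$ be a $C^s$ extension of $(m_2-m_1)|_{I_2}$ with comparable norm. Testing with a cutoff of $(y-m_1(x))h(x)$, and then exchanging the indices, gives

$$\int_{I_j}(m_1-m_2)^2f_j\,dx\le Cd\,\|m_1-m_2\|_{C^s(I_j)},\qquad j=1,2. \tag{9}$$

We first move the relation (6) off the imaginary axis.

**Lemma 5.** *For rational $\xi$ and $\sigma\ge0$, there is a function $\varrho\ge0$ such that*

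$$|R(\xi,\sigma+i\eta)|\le\langle\eta\rangle^{\kappa-\alpha}\varrho(\eta),\qquad[\varrho]\le C\Delta,\qquad\varrho(\eta)\le C\Delta\langle\eta\rangle^{1/2}.$$

*Here $C$ may also depend on $\xi$ and $\sigma$.*

**Proof.** We use the Logvinenko–Sereda theorem [14]. It states that $\|G\|_{L^2(\mathbb R)}\le C\|G\|_{L^2(\mathcal T)}$ for every $G\in L^2$ with spectrum in a fixed bounded interval, uniformly over sets $\mathcal T$ as in Definition 2. Apply it to

$$G(\lambda)=R(\xi,i\lambda)\Big(\frac{\sin(\lambda-\eta)}{\lambda-\eta}\Big)^{r}.$$

Since $G$ has bounded spectrum, $|R(\xi,\sigma+i\eta)|\le|G(\eta-i\sigma)|\le C\|G\|_{L^2}$. On $\mathcal T$, (6) and (3) give

$$|R(\xi,i\lambda)|\le C\langle\lambda\rangle^{\kappa-\alpha}\big(|e(0,\lambda)|+|e(\xi,\lambda)|\big).$$

The first bound therefore holds with

$$\varrho(\eta)^2=C\int\big(|e(0,\lambda)|^2+|e(\xi,\lambda)|^2\big)\langle\lambda-\eta\rangle^{-3}d\lambda.$$

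The translation bound for $[\cdot]$ gives $[\varrho]\le C\Delta$. The pointwise bound follows because $\varrho$ changes by a bounded factor on unit intervals. □

Enlarge $K$ in Lemma 2 so that it also bounds the number of critical points and the size of each level set. Put $D=(2r+2)(K+2)$, and fix a rational $\xi_0>0$ with $D\xi_0\le B^{-1/2}$. From now on $z=\sigma+i\eta$, where $\sigma$ is a large constant chosen in the proof of Lemma 6. By Lemma 1,

$$|M_1(0,z)|\ge c\langle\eta\rangle^{-\alpha},\qquad V(z):=M_2(0,z)/M_1(0,z)\ \text{ is bounded}.$$

Put

$$\Lambda=\Delta+\max_{0\le k\le D}|M_1(k\xi_0,0)-M_2(k\xi_0,0)|.$$

For $\xi=k\xi_0$, both $|g_2(\xi)|$ and $|M_1(\xi,0)|$ are at least $1/2$. Lemma 5 at the origin then gives $|g_1(\xi)/g_2(\xi)-1|\le C\Lambda$. Dividing $R$ by $g_2(\xi)M_1(0,z)$, we obtain, with a new function $\varrho$ and for all $k\le D$,

$$|M_2(k\xi_0,z)-V(z)M_1(k\xi_0,z)|\le\langle\eta\rangle^\kappa\varrho(\eta),\qquad[\varrho]\le C\Lambda,\qquad\varrho(\eta)\le C\Lambda\langle\eta\rangle^{1/2}. \tag{10}$$

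Let $v$ be the inverse Laplace transform of $V$, in the following sense. If $\psi(t)=\int e^{-zt}\nu(d\eta)$ for a finite complex measure $\nu$, then $v(\psi):=\int V(z)\nu(d\eta)$. For a $\zeta$-polynomial $\Phi$, define

$$S\Phi(t)=\int_{I_1}\Phi(x,m_1(x)+t)f_1(x)\,dx.$$

Suppose that $\Phi$ has degree at most $D$ and coefficients $p_k(y)=\int e^{-zy}\nu_k(d\eta)$. Integrating (10) gives

$$|\mu_2(\Phi)-v(S\Phi)|\le\sum_k\int\langle\eta\rangle^\kappa\varrho(\eta)\,|\nu_k|(d\eta). \tag{11}$$

Thus $\mu_2$ behaves like a vertical convolution of $\mu_1$ with $v$. The next lemma uses the fact that $\mu_2$ also lies on a curve to show that $v$ is close to the point mass at zero.

**Lemma 6.** *If $\sigma$ is a sufficiently large constant, then $d\le C\Delta$ and $\Lambda\le C\Delta$. Moreover, for $\psi\in C^r$ supported in $|t|\le2B+2$,*

$$|v(\psi)-\psi(0)|\le C\Delta\|\psi\|_{C^r}. \tag{12}$$

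**Proof.** Put $Q=\int_{I_2}(m_1-m_2)^2f_2\,dx$ and $\mathcal E=Q+\Lambda$. If $b(t)=\int\hat b(\lambda)e^{-i\lambda t}d\lambda$ is supported in $|t|\le2B+2$, the Cauchy–Schwarz inequality gives

$$\int\langle\lambda\rangle^{\kappa+3/2}|\hat b(\lambda)|\,d\lambda\le C\|b\|_{C^{r-2}}. \tag{13}$$

(1) *A contraction.* Take $P$ and $\omega$ from Lemma 2(a) for $m_1$, and let $\Phi_z=e^{-zy}P$. Then $|\mu_2(\Phi_z)|\le CQ$. Each coefficient of $P$ is a constant plus a compactly supported function. Hence (10), (11) and (13) yield

$$|v(S\Phi_z)|\le C\mathcal E\langle\eta\rangle^{\kappa+1/2}.$$

On the other hand,

$$S\Phi_z(t)=M_1(0,z)\,\theta(t)e^{-zt}\,(1+b_z(t)),$$

where

$$b_z(t)=\frac1{M_1(0,z)}\int_{I_1}e^{-zm_1(x)}\big(\omega(x,m_1(x)+t)-1\big)f_1(x)\,dx.$$

The function $b_z$ is supported in $|t|\le2B+2$. The amplitude in this integral and its $t$-derivatives vanish at $x^*$. By (4), $\|b_z\|_{C^{r-2}}\le C\sigma^{-1/2}$ for large $\sigma$, with $C$ independent of $\sigma$. Using (13), we fix $\sigma$ so that

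$$\int\langle\lambda\rangle^{\kappa+3/2}|\hat b_z(\lambda)|\,d\lambda\le\tfrac12\quad\text{for all }\eta.$$

The function $N(\eta)=v(\theta e^{-z\,\cdot})$ is bounded, and we have shown that

$$\Big|N(\eta)+\int\hat b_z(\lambda)N(\eta+\lambda)\,d\lambda\Big|\le C\mathcal E\langle\eta\rangle^{\kappa+3/2}.$$

Divide by $\langle\eta\rangle^{\kappa+3/2}$, take the supremum and absorb the integral. This gives

$$|N(\eta)|\le C\mathcal E\langle\eta\rangle^{\kappa+3/2}. \tag{14}$$

(2) *A bound for $d$.* Let $\chi$ be a smooth cutoff equal to $1$ on $|t|\le B+1$ and supported in $|t|\le B+2$. Every $\psi$ as in the lemma can be written as

$$\psi=\psi(0)\chi+\psi'(0)\,t\chi+\theta\psi_1,\qquad\|\psi_1\|_{C^{r-2}}\le C\|\psi\|_{C^r}.$$

By (14), and by (13) applied to $e^{\sigma t}\psi_1$,

$$v(\psi)=c_0\psi(0)+c_1\psi'(0)+O(\mathcal E\|\psi\|_{C^r}),\qquad c_0=v(\chi),\quad c_1=v(t\chi).$$

Apply (11) to $\Phi=\chi(y)$ and to $\Phi=y\chi(y)$. We obtain

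$$1=c_0+O(\mathcal E),\qquad E_2Y=c_0E_1Y+c_1+O(\mathcal E).$$

Since $|E_1Y-E_2Y|\le\Delta$, it follows that

$$|v(\psi)-\psi(0)|\le C\mathcal E\|\psi\|_{C^r}. \tag{15}$$

Now let $\|F\|_{C^s}\le1$, and take $\Phi$ from Lemma 2(b) for $m_1$. Then $S\Phi(0)=\mu_1(\Phi)=\mu_1(F)$ and $|\mu_2(F-\Phi)|\le CQ$. By (11) and (15),

$$d\le C(Q+\Lambda). \tag{16}$$

(3) *Reduction to a linear problem.* Suppose that $d\le C\Delta$ fails. Then there is a sequence of pairs with $d>0$ and $\Delta/d\to0$. Since $d\le2$, Lemma 4 applies. Let $(m,f,I)$, $\mu$ and $M$ describe the common limit.

By (9), $Q=o(d)$. Thus (16) gives

$$d\le C\max_{k\le D}|M_1(k\xi_0,0)-M_2(k\xi_0,0)|\to0. \tag{17}$$

Along a subsequence, $(\mu_2-\mu_1)/d$ converges on every $C^s$ test function to a distribution $\dot\mu$ of order at most $s$, supported in $I\times[-B,B]$. By (17), $\dot\mu\ne0$. Since $\Delta=o(d)$, $Q=o(d)$ and $m_1\to m$ in $C^s$,

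$$\dot\mu(1)=\dot\mu(x)=\dot\mu(y)=0,\qquad\dot\mu\big((y-m(x))^2G\big)=0\quad(G\in C^s). \tag{18}$$

For the rest of this proof, $z$ ranges over $\mathbb C$. Put $\dot M(\xi,z)=\dot\mu(e^{i\xi x-zy})$. Lemma 5 and (7) show that $H(\xi,z)/d\to0$ for small rational $\xi$ and imaginary $z$. Passing to the limit and continuing analytically, we obtain

$$\dot M(\xi,z)=\big(\dot A(\xi)+\dot V(z)\big)M(\xi,z),\qquad\dot A(\xi)=\frac{\dot M(\xi,0)}{M(\xi,0)},\quad\dot V(z)=\frac{\dot M(0,z)}{M(0,z)}. \tag{19}$$

By (8), $\dot A$ and $\dot V$ have no poles.

(4) *Uniqueness for the linear problem.* Write $I=[p,q]$ and $\mathfrak e(\xi)=\max_{x\in I}|e^{i\xi x}|$. The Paley–Wiener–Schwartz estimate gives $|\dot M(\xi,0)|\le C\langle\xi\rangle^s\mathfrak e(\xi)$. Integration by parts gives

$$M(\xi,0)=\frac{f(q)e^{i\xi q}-f(p)e^{i\xi p}}{i\xi}+O\big(|\xi|^{-2}\mathfrak e(\xi)\big).$$

Consider the square centered at zero with half side $(2l+1)\pi/(q-p)$, where $l$ is a large integer. On its vertical sides the two terms of the numerator reinforce each other. On its horizontal sides one of them dominates. Hence $|\dot A(\xi)|\le C\langle\xi\rangle^{s+1}$ on the boundary. By Cauchy's estimates, $\dot A$ is a polynomial of degree at most $s+1$.

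Let $\psi$ be smooth and compactly supported in the interior of $I$. Integrate (19) against the Fourier transform of $\psi e^{zm}$. The result is

$$\dot\mu\big(\psi(x)e^{-z(y-m(x))}\big)=\dot V(z)\int\psi f\,dx+\int e^{-zm}\,\dot A(-i\partial_x)(\psi e^{zm})\,f\,dx. \tag{20}$$

By (18), the left side is affine in $z$. Suppose that $\dot A$ has degree $k\ge2$. The last integral is then a polynomial in $z$, and its coefficient of $z^k$ is a nonzero multiple of $\int(m')^k\psi f\,dx$. Because $m'$ is not constant, we can make this integral nonzero while keeping $\int\psi f\,dx=0$. This contradicts (20), so $\dot A$ is affine.

Taking $\int\psi f\,dx=1$ now shows that $\dot V$ is affine too. Hence $\dot M/M$ is affine in $(\xi,z)$. By (18), it vanishes at the origin together with its gradient. Thus $\dot\mu=0$, a contradiction.

We have proved $d\le C\Delta$. Then $\Lambda\le C\Delta$ by its definition, and $Q\le C\Delta$ by (9). Finally, (15) gives (12). □

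Let $\mathcal C$ consist of the two ends of $I$ and the critical points of $m$ in $I$. For a fixed margin $\tau>0$, put

$$I_\tau=\{x\in I:\operatorname{dist}(m(x),m(\mathcal C))\ge\tau\}.$$

As $\tau\downarrow0$, these sets exhaust $I$ up to finitely many points.

**Theorem 2.** *Consider model (1). Let $\kappa>0$, $\beta\ge8\lceil\kappa\rceil+54$, $s=4\lceil\kappa\rceil+25$ and $\tau>0$. Uniformly over $\vartheta\in\mathscr P_{\beta,\kappa}$, the estimator (5) satisfies*

$$\text{(a)}\quad E\int_{I_\tau}|\tilde m_n-m|^2dx\le Cn^{-\frac{2\beta}{2\beta+2\kappa+1}},$$

$$\text{(b)}\quad E\sup_{I}|\tilde m_n-m|^2\le Cn^{-\frac{\beta}{\beta+s+1}},$$

$$\text{(c)}\quad E\,d(\tilde\mu_n,\mu)^2\le Cn^{-1}.$$

**Proof.** Take $\vartheta_1=\vartheta$ and $\vartheta_2=\tilde\vartheta_n$. Part (c) follows from Lemmas 3 and 6.

(1) We prove (b). Let $\rho=\sup_{I_1}|m_1-m_2|$. The Landau–Kolmogorov inequality gives $\|m_1-m_2\|_{C^k(I_1)}\le C\rho^{1-k/\beta}$ for $k\le s$. In particular, $|m_1-m_2|\ge\rho/2$ on an interval of length $c\rho^{1/\beta}$. By (9) and Lemma 6,

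$$\rho^{2+1/\beta}\le C\Delta\,\rho^{1-s/\beta}.$$

Thus $\rho\le C\Delta^{\beta/(\beta+s+1)}$. Lemma 3 and Jensen's inequality give (b).

(2) For (a), it suffices in the same way to prove

$$\int_{I_\tau}(m_1-m_2)^2dx\le C\Delta^{4\beta/(2\beta+2\kappa+1)}. \tag{21}$$

We may assume that $\Delta$ is below a small constant. If $|m_1'(x)|$ is small, condition (i) provides a critical point within distance $C|m_1'(x)|$ of $x$. If that point is outside $I_1$, an end of $I_1$ is closer. Hence

$$|m_1'(x)|\ge c\operatorname{dist}(x,\mathcal C),\qquad x\in I_1. \tag{22}$$

Let $J$ be one of the boundedly many components of $\{y\in m_1(I_1):\operatorname{dist}(y,m_1(\mathcal C))>\tau/2\}$. Over $J$, the function $m_1|_{I_1}$ has inverse branches $x_{1,1},\dots,x_{1,L}$. They stay at distance at least $c$ from $\mathcal C$ and from one another. By Lemma 4, for small $\Delta$ the function $m_2|_{I_2}$ has exactly $L$ inverse branches $x_{2,l}$ over $J$, uniformly close to these. All branches have bounded $\|\cdot\|_\beta$ norms.

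Fix a branch $j$ and put $\Gamma=x_{2,j}-x_{1,j}$. Consider the $\zeta$-polynomial

$$\Pi(x,y)=\prod_{x'\in\mathcal C}\big(\zeta(x)-\zeta(x')\big)^{2r}\prod_{l=1}^L\big(\zeta(x)-\zeta(x_{1,l}(y))\big)\prod_{l\ne j}\big(\zeta(x)-\zeta(x_{2,l}(y))\big),$$

whose degree is at most $D$. It vanishes on every branch of both graphs except $x_{2,j}$. On that branch,

$$\Pi(x_{2,j}(y),y)\,\frac{f_2}{|m_2'|}(x_{2,j}(y))=\Omega(y)\Gamma(y),$$

where $\Omega$ and $1/\Omega$ have bounded $\|\cdot\|_{\beta-1}$ norms.

Let $\chi$ be a smooth cutoff supported in $J$ and equal to $1$ on $J\cap m_1(I_\tau)$. Put $G=\chi\Pi/\Omega$ and $\Phi_z=e^{-zy}G$, with $z=\sigma+i\eta$. Then

$$\mu_2(\Phi_z)=\int e^{-zy}\chi(y)\Gamma(y)\,dy,\qquad S\Phi_z(0)=0.$$

We next bound

$$S\Phi_z(t)=e^{-zt}\int_{I_1}e^{-zm_1(x)}G(x,m_1(x)+t)f_1(x)\,dx.$$

The amplitude and its first $r$ derivatives in $t$ vanish to order $2r$ on $\mathcal C$. By (22), the operation $w\mapsto(w/m_1')'$ lowers this order by at most two. We can therefore integrate by parts $r$ times without boundary terms, gaining a factor $|z|^{-r}$. Thus $\|S\Phi_z\|_{C^r}\le C$, and (12) gives $|v(S\Phi_z)|\le C\Delta$.

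Let $p_k$ be the coefficients of $G$. By (11),

$$|\mu_2(\Phi_z)|\le C\Delta+\langle\eta\rangle^\kappa\sum_k\int\langle\lambda\rangle^\kappa|\hat p_k(\lambda)|\,\varrho(\eta+\lambda)\,d\lambda.$$

Here $[\varrho]\le C\Delta$ by Lemma 6. Minkowski's inequality, the translation bound and (13) show that

$$\int_{|\eta|\le T}|\mu_2(\Phi_z)|^2d\eta\le C\Delta^2T^{2\kappa+1},\qquad T\ge1.$$

The function $e^{-\sigma y}\chi\Gamma$ has compact support and bounded $\|\cdot\|_\beta$ norm. The integral over $|\eta|>T$ is therefore at most $CT^{-2\beta}$. Plancherel's identity and $T=\Delta^{-2/(2\beta+2\kappa+1)}$ give

$$\int|\chi\Gamma|^2dy\le C\Delta^{4\beta/(2\beta+2\kappa+1)}.$$

At $x=x_{1,j}(y)$ we have

$$|m_1(x)-m_2(x)|=|m_2(x_{2,j}(y))-m_2(x)|\le B|\Gamma(y)|.$$

Changing variables and summing over $j$ and $J$ proves (21). □

The last theorem shows that the rate in (a) is optimal and that the condition on the regression error cannot be dropped.

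**Theorem 3.** *Let $\beta$ and $\kappa$ be as in Theorem 2. Let $B$ be sufficiently large and $\tau$ sufficiently small. The infima below are over all estimators.*

*(a) For large $n$,*

$$\inf_{\hat m}\ \sup_{\vartheta\in\mathscr P_{\beta,\kappa}}E\int_{I_\tau}|\hat m-m|^2dx\ge cn^{-\frac{2\beta}{2\beta+2\kappa+1}}.$$

*This remains true if it is known that $\delta$ is standard normal and $u(\eta)=(1+\eta^2)^{-\kappa/2}$.*

*(b) On the subclass of $\mathscr P_\beta$ in which both errors are standard normal, the same minimax risk is not $O(n^{-p})$ for any $p>0$.*

**Proof.** Let $X_0$ be uniform on $[-1,1]$. Choose a smooth $m_0$ satisfying (i) and (iii), with slope $1$ on $J_0=[1/2,3/4]$ and with $m_0(J_0)$ disjoint from $m_0(\mathcal C)$. For a diffeomorphism $\Psi$ that is the identity outside $J_0$, put

$$X=\Psi(X_0),\qquad m=m_0\circ\Psi^{-1}.$$

If $\|\Psi-\mathrm{id}\|_\beta$ is small, then (i)–(iii) hold and $J_0\subset I_\tau$. With $\varphi$ the standard normal density, $(W,Y)$ has density

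$$p_\Psi(w,y)=\frac12\int_{-1}^1\varphi(w-\Psi(x))\,f_\epsilon(y-m_0(x))\,dx.$$

(a) Here $\epsilon$ is the difference of two independent gamma variables of shape $\kappa/2$ and scale $1$, so $f_\epsilon(y)\ge ce^{-3|y|/2}$. Therefore

$$p_\Psi(w,y)\ge c\,\varphi(|w|+1)\,e^{-3|y|/2}. \tag{23}$$

Take a nonzero smooth $\psi$, supported in $(0,1)$, whose moments of order up to $\lceil\kappa\rceil$ vanish. Put $h=n^{-1/(2\beta+2\kappa+1)}$ and $a=ch^\beta$. Place $L\asymp1/h$ disjoint translates $\psi_l$ of $\psi(\cdot/h)$ in $J_0$, and let

$$\Psi_b=\mathrm{id}+a\sum_lb_l\psi_l,\qquad b\in\{0,1\}^L.$$

Changing $b_l$ from $0$ to $1$ changes $m$ on one cell, by at least $ca^2h$ in squared $L^2$ norm. It changes $p_\Psi(w,\cdot)$ by a translate of $f_\epsilon*q_w$, where

$$q_w(x)=\tfrac12\big(\varphi(w-x-a\psi_l(x))-\varphi(w-x)\big).$$

The vanishing moments give $\|\psi_l\|_{H^{-\kappa}}\le Ch^{\kappa+1/2}$ in the Sobolev norm. Expanding $q_w$ to first order in $a$ and using $a\le h^\kappa$, we find

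$$\|e^{\pm3x/4}q_w\|_{H^{-\kappa}}\le C\big(ah^{\kappa+1/2}+a^2h^{1/2}\big)e^{-3w^2/8}\le Cah^{\kappa+1/2}e^{-3w^2/8}.$$

Since $|u(\eta\pm3i/4)|\le C\langle\eta\rangle^{-\kappa}$, Plancherel's identity yields

$$\int|f_\epsilon*q_w|^2e^{3|y|/2}dy\le Ca^2h^{2\kappa+1}e^{-3w^2/4}.$$

By (23), neighboring hypotheses have $\chi^2$ divergence at most $Ca^2h^{2\kappa+1}\le C/n$ for one observation. The divergence for the whole sample is thus bounded. Assouad's lemma ([15], Chapter 2) bounds the risk below by $cLa^2h\ge ch^{2\beta}$.

(b) Take a nonzero smooth $\psi$ supported in $J_0$. For large $\lambda$, let

$$\Psi_\pm(x)=x\pm a\psi(x)\cos\lambda x,\qquad a=c\lambda^{-\beta}.$$

The two regression functions are at $L^2(J_0)$ distance at least $ca$. The difference of the two densities has the form $\int G(x,\lambda x;w,y)\,dx$. Here $G$ is compactly supported in its first argument, and periodic with mean zero in its second. Its derivatives in $x$ are integrable in $(w,y)$, uniformly in $a\le1$.

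Expand $G$ in a Fourier series in the second argument and integrate by parts $k\ge2$ times in $x$. This gives $\|p_{\Psi_+}-p_{\Psi_-}\|_{L^1}\le C_k\lambda^{-k}$. With $\lambda=n^{2/k}$, the total variation distance between the two sample distributions tends to zero. The two-point method then bounds the risk below by $cn^{-4\beta/k}$ for large $n$. Since $k$ is arbitrary, (b) follows. □

**Remark 2.** *Theorem 2 covers the covariate error of Guo and Bai [6] without knowledge of the number $\gamma$ of uniform summands or of their width. When $\gamma>\kappa$, the exponent in (a) is larger than theirs. This does not conflict with the lower bounds in [1,2], which concern other classes and do not assume an independent ordinary smooth regression error. The result of [6] is pointwise, allows unbounded designs and holds for every $\beta>0$, so Theorem 2 does not contain it.*

**Remark 3.** *By Theorem 2(c), $\operatorname{var}X$ is estimated at the rate $n^{-1/2}$. If $E\delta^4<\infty$, the same holds for $\operatorname{var}\delta=\operatorname{var}W-\operatorname{var}X$. Within $\mathscr P_{\beta,\kappa}$, the size of the measurement error can thus be learned at the parametric rate without side information.*

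**Remark 4.** *The threshold on $\beta$ comes mainly from repeated use of Whitney's theorem and has not been optimized. We do not claim that the exponent in Theorem 2(b) is sharp. The constant in Lemma 6 comes from compactness and is not explicit. The estimator uses $\beta$, $B$ and the shape type, and we give no efficient algorithm for (5). Lower smoothness, unbounded designs and the optimal rate at critical levels are not settled here.*
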